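# Lower bounds on the stochastic convergence of the standard particle swarm optimization algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This letter gives limits on the mean square convergence of the unmodified, randomly initialized particle swarm optimization (PSO) algorithm. The parameter tuple $\{\omega,c_1,c_2\}$ is any second-order stable one with $0<\omega<1$ and $c_1,c_2>1-\omega$. Suppose that a smooth coercive objective has exactly two global minimizers, which are nondegenerate and differ in every coordinate. Then, in every dimension and for every swarm of at least two particles, the mean square diameter of the swarm at time $t$ is at least a constant times $t^{-\theta}$, where $\theta<2$. If $c_1=c_2$, then $\theta=1$, and the expected time for the personal bests to gather is infinite. For all sufficiently large one-dimensional swarms, polynomials of degree six give arbitrarily small exponents, and on $x^2(x-1)^4$ the swarm fails to converge with positive probability.

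## 1. Introduction

Particle swarm optimization, due to Kennedy and Eberhart [8], minimizes a function by moving a population of particles. Each particle is pulled at random toward two attractors: its personal best position and the global best position of the swarm.

Early analyses [5,13] replaced the random coefficients by constants. Jiang, Luo and Yang [7] kept the randomness, and found the parameters for which the mean and variance of a particle converge when its attractors are fixed (see also [10]). Under one more inequality on the parameters, they claimed for every objective that each personal best converges to the global best, and that the swarm converges in mean square. They left open how far this inequality can be relaxed and how the convergence proceeds.

Lehre and Witt [9] located an error in that last step. Their counterexample is a discontinuous function, constant except at two points, with two particles placed exactly on those points. It does not address continuous objectives or random initialization. Later stability results assume that the moments of the attractors converge [4], or concern continuous-time models with a smoothed global best [2,6]. Bruned et al. [3] study a particle whose attractors have different limits, but take this situation as a hypothesis. For one-dimensional unimodal objectives, Schmitt [11] proved that $k$ digits of the optimum are found in time $O(k)$.

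In this letter the swarm is said to *converge* if $E|X_i(t)-P|^2\to0$ for all particles $i$ and some possibly random point $P$. The diameter $\Gamma(t)=\max_{i,j}|X_i(t)-X_j(t)|$ satisfies $\Gamma(t)^2\le4\sum_i|X_i(t)-P|^2$. A lower bound on $E\Gamma(t)^2$ therefore limits convergence to any $P$.

Three results are proved for the parameters described in the abstract. A *double well* is an objective of the kind described there.

- On a double well, $E\Gamma(t)^2\ge ct^{-\theta}$ in every dimension and for every swarm of at least two particles. The exponent is given by a formula and equals 1 when $c_1=c_2$ (Theorem 6).
- For sufficiently large one-dimensional swarms, no positive exponent is valid for all polynomial double wells. On $x^2(x-1)^4$ convergence fails altogether (Theorem 8).
- If the global best is held at one minimizer of a double well, as in the cognition model of [7], the time a personal best spends near the other has a power-law tail. Its exponent is determined exactly (Theorems 3 and 5).

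The mechanism is the classical rarity of records. A particle whose attractors lie in different wells keeps oscillating, and improves its personal best only about $\log t$ times by time $t$. Only an improvement can end the oscillation. The main difficulty is to make this precise while the other particles move the global best, possibly from one well to the other.

## 2. Particle swarm optimization algorithm

### 2.1. Standard algorithm

There are $M\ge2$ particles in $\mathbb R^D$, and $f$ is the objective. Particle $i$ has position $X_i$, velocity $V_i$ and personal best $P_i$. The global best $G(t)$ is the $P_i(t)$ of least value, with ties going to the lowest index. In each coordinate $d$,

$$V_i^d(t+1)=\omega V_i^d(t)+c_1r_{1,i}^d(t)\big(P_i^d(t)-X_i^d(t)\big)+c_2r_{2,i}^d(t)\big(G^d(t)-X_i^d(t)\big),\tag{1}$$

and $X_i(t+1)=X_i(t)+V_i(t+1)$. All the $r$'s are independent and uniform on $[0,1]$. The personal best starts at $X_i(0)$ and obeys

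$$P_i(t+1)=\begin{cases}X_i(t+1)&\text{if }f(X_i(t+1))<f(P_i(t)),\\P_i(t)&\text{otherwise.}\end{cases}\tag{2}$$

*Random initialization* means that all initial positions and velocities are independent. Positions are uniform in a box containing the global minimizers in its interior. Velocities are uniform in $[-v_{\max},v_{\max}]^D$, where $v_{\max}=0$ is allowed.

Throughout, the parameter tuple is assumed to be *admissible*:

$$0<\omega<1,\qquad \min(c_1,c_2)>1-\omega,\qquad \Delta>0,\tag{3}$$

where

$$\Delta=(c_1+c_2)(1-\omega^2)-\tfrac14(1-\omega)(c_1+c_2)^2-\tfrac1{12}(1+\omega)(c_1^2+c_2^2).$$

The quantity $\Delta$ is called $f(1)$ in [7], and $\Delta>0$ is the condition for second-order stability.

A *double well* is a $C^3$ function that tends to infinity at infinity and has exactly two global minimizers $a,b$. Both Hessians must be positive definite, and $a^d\ne b^d$ for every $d$. The minimum value is normalized to 0. All personal bests then stay in a fixed compact set, and only states with this property are considered.

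The symbol $|\cdot|$ is the maximum norm, and $\mathcal F_t$ is the history up to time $t$. Constants $c,C>0$ and $\lambda\in(0,1)$ may change from line to line. They may depend on the parameters, the objective, $M$ and the initialization, unless stated otherwise.

### 2.2. One-particle algorithm

A *driven particle* follows Eq. (1) with arbitrary $\mathcal F_t$-measurable attractors $P(t),G(t)$. Its state is $\xi(t)=(X(t),X(t-1))$, where $X(-1)=X(0)-V(0)$. In one coordinate,

$$X(t+1)=(1+\omega)X(t)-\omega X(t-1)+F(t),\qquad F=c_1r_1(P-X)+c_2r_2(G-X).\tag{4}$$

The force $F(t)$ contributes $\Omega_kF(t)$ to $X(t+k)$, where $\Omega_k=1+\omega+\dots+\omega^{k-1}$. By (3), an integer $m\ge3$ can be fixed with

$$\min(c_1,c_2)\,\Omega_m>1,\qquad \cos(\pi/m)>\sqrt\omega.$$

Given $\mathcal F_t$, the coordinates of the next positions of all particles in the swarm are independent. Each has density at most

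$$\frac1{\max(c_1|P^d-X^d|,\;c_2|G^d-X^d|)}\le\frac{1/c_1+1/c_2}{|P^d-G^d|}\tag{5}$$

whenever the denominator on the left is nonzero.

## 3. Convergence analysis

The distribution of a driven particle is studied first and then applied to the particle's cognition. Sections 3.3 and 3.4 treat the full swarm.

### 3.1. Analysis of the distribution of particle's position

**Theorem 1.** *If two driven particles use the same random numbers, and their corresponding attractors always differ by at most $y$, then*

$$\|\xi(n)-\xi'(n)\|_{L^2}\le C\lambda^n\|\xi(0)-\xi'(0)\|_{L^2}+Cy.$$

**Proof.** Theorems 1 and 3 of [7] show that, under (3) and with $P=G=0$, the mean and variance of $X(t)$ tend to zero from every initial state. The second moments obey a finite-dimensional linear recursion, so they decay geometrically. Thus the random matrices $A_t$ of the homogeneous recursion satisfy $E\|A_{n-1}\cdots A_0\|^2\le C\lambda^{2n}$.

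In each coordinate, the difference of the two states is

$$A_{n-1}\cdots A_0(\xi(0)-\xi'(0))+\sum_{k<n}A_{n-1}\cdots A_{k+1}(y_k,0)^{\mathsf T},$$

with $|y_k|\le(c_1+c_2)y$. The triangle inequality finishes the proof. □

The second particle will often rest at a point where both its attractors lie.

For $D=1$, $P=1$ and $G=0$, the same expansion from time $-\infty$ converges in $L^2$ to a stationary solution. Its position has a bounded density $\nu$, defined as the expectation of the one-step conditional density. Exchanging $c_1$ and $c_2$ replaces $\nu(x)$ by $\nu(1-x)$.

**Theorem 2.** *The numbers $\nu(0)$ and $\nu(1)$ are positive. Let $a,b$ differ in every coordinate, and put $\Pi=\prod_d|a^d-b^d|$. Suppose that a driven particle always has $|P-a|\le\varepsilon$ and $|G-b|\le\varepsilon$, with $\varepsilon$ small. Put $\eta=\varepsilon+\lambda^n(1+|\xi(0)|)$. For $n\ge1$, the density of $X(n)$ equals $\nu(1)^D/\Pi+O(\eta^{1/3})$ within distance $\varepsilon$ of $a$, and $\nu(0)^D/\Pi+O(\eta^{1/3})$ within distance $\varepsilon$ of $b$.*

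**Proof.** Take $P=1$ and $G=0$. Holding $c_1r_1=c_2r_2$ at a small positive value drives any bounded set of states toward $(\frac12,\frac12)$. From that state, use $r_1=0$ and $r_2=1/(c_2\Omega_m)$ once, followed by $m-2$ steps with zero force. The position is now in $(0,\frac12)$, and one more step with zero force would land at 0.

At this state the two attractions have opposite signs. The one-step density at 0 is therefore positive there and at nearby states. By continuity, these states have positive stationary probability. Hence $\nu(0)>0$, and symmetrically $\nu(1)>0$.

For the second claim, couple the particle to a stationary particle with attractors $a,b$. In each coordinate, the density of $X(n)$ given $\mathcal F_{n-1}$ is that of a variable $y+\alpha r_1+\beta r_2$, namely

$$\frac{\operatorname{length}\big([0,\alpha]\cap(x-y-[0,\beta])\big)}{|\alpha\beta|}.$$

It is bounded by (5). Where $|\alpha|,|\beta|\ge\delta$, it is Lipschitz in $(x,y,\alpha,\beta)$ with constant $C\delta^{-2}$.

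For the stationary particle, $\min(|\alpha|,|\beta|)<2\delta$ has probability $O(\delta)$. By Theorem 1, the arguments for the two particles differ by $O(\eta)$ in mean. The conditional densities thus differ in mean by $O(\delta+\eta/\delta+\eta/\delta^2)$. Take $\delta=\eta^{1/3}$ and multiply the $D$ bounded factors. The stationary coordinates are independent, which gives the stated values. □

Two consequences will be used.

First, suppose that $\xi(0)$ is bounded and that the attractors stay within a small fixed distance $\varepsilon_0$ of $a$ and $b$. For $T\ge2$, $L=\lceil C\log T\rceil$, $n\le T$ and $r\le\varepsilon_0$,

$$\operatorname{Prob}\big(|X(k)-a|>r\text{ for all }k\le n\big)\le\exp\big(-cr^D\lfloor n/L\rfloor\big)+CT^{-3}.\tag{6}$$

Indeed, by Theorem 1 and Chebyshev's inequality, $|\xi|$ exceeds $T^2$ by time $T$ with probability at most $CT^{-3}$. From any state with $|\xi|\le T^2$, Theorem 2 gives probability at least $cr^D$ of a visit $L$ steps later.

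Second, let $f$ be a double well, and call $u(x)=f(x)^{D/2}$ the *level* of $x$. For small $w$, the set $\{u\le w\}$ lies in two balls $B_a,B_b$ of radius $\varepsilon=Cw^{1/D}$ about the minimizers. Put $S_z=B_z\cap\{u<w\}$. Taylor's formula gives

$$\operatorname{vol}S_z=v_zw\,(1+O(\varepsilon)),$$

where $v_z$ is $(\det\nabla^2f(z))^{-1/2}$ times a constant depending only on $D$. Define

$$\mu_a=\frac{\nu(1)^Dv_a+\nu(0)^Dv_b}{\Pi},\qquad\kappa_a=\frac{\nu(0)^Dv_b}{\nu(1)^Dv_a+\nu(0)^Dv_b}\in(0,1),\tag{7}$$

and define $\mu_b,\kappa_b$ by exchanging $a$ and $b$.

Let $W:(0,1]\to[1,\infty)$ be nonincreasing with $\int_0^1W\le C$. Let $\chi_W$ equal $W(u/w)-1$ on $S_a$, $-1$ on $S_b$, and 0 elsewhere. Consider a driven particle with $P\in B_a$ and $G\in B_b$ at all times. By (5), $E|\chi_W(X(n))|\le Cw$ for $n\ge1$. Theorem 2 and integration over sublevel sets give

$$E\chi_W(X(n))=\mu_aw\Big[(1-\kappa_a)\int_0^1W-1\Big]+O(w\eta^{1/3}).\tag{8}$$

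### 3.2. Convergence analysis of particle's cognition

Here the global best is prescribed, and the personal best follows Eq. (2). Both proofs use a *restricted particle*, which accepts an improvement only if it lies near the minimizer at which the particle started. It agrees with the true particle until the first refused improvement.

**Theorem 3.** *Let $f$ be a double well and $G(t)\equiv b$. Start a particle at rest at a point other than $a$ but sufficiently close to it. Let $\tau$ be the first time its personal best moves to the well of $b$. Then $\operatorname{Prob}(\tau>T)\le T^{-\kappa_a+o(1)}$.*

**Proof.** Fix $0<\alpha<\kappa_a$, and let $u_t$ be the level of the restricted particle's personal best. Put $N_t=u_t^{-\alpha}1_{\{\tau>t\}}$, and set $N_t$ to zero once $|\xi|$ has exceeded $T^2$. Take $L=\lceil C\log T\rceil$, $\ell=L^2$ and $t_0=L^6$.

By (6), except with probability $CT^{-3}$, both $u_{t_0}\le L^{-3}$ and $u_{\lfloor T/2\rfloor}\le L^3/T$. Since $u^{-\alpha}$ is integrable near $a$, (5) gives $EN_{t_0}\le u_0^{-\alpha}+Ct_0$.

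Consider $\ell$ steps starting with $N_t>0$ and $u_t=w\le L^{-3}$. Let $W(y)=y^{-\alpha}$. Let $\overline W$ equal $W(u/w)$ on $S_a$, 1 on $S_b$, and 0 elsewhere. Considering separately zero, one and several visits to $S_a\cup S_b$ gives

$$\frac{N_{t+\ell}}{N_t}\le1+\sum_n\chi_W(X(n))+2\sum_{n\ne n'}\overline W(X(n))\overline W(X(n')),$$

with indices in $(t,t+\ell]$. By (5) and (8), the conditional expectation is at most

$$1+\ell\mu_aw\Big[\frac{1-\kappa_a}{1-\alpha}-1+o(1)\Big]+CLw+C(\ell w)^2.$$

This is at most 1 for large $T$. Thus, on $\{u_{t_0}\le L^{-3}\}$, the sequence $N_{t_0+k\ell}$ is a supermartingale. Markov's inequality at its last time not exceeding $T$ gives

$$\operatorname{Prob}(\tau>T)\le Ct_0(L^3/T)^\alpha+CT^{-3}.$$

Now let $\alpha$ increase to $\kappa_a$. □

The matching lower bound follows from Theorem 5 below. If the starting well is flatter than the other, the personal best may never leave it.

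**Theorem 4.** *Let $f(x)=x^2(x-1)^4$, and let $G(t)$ be a deterministic sequence with $|G(t)|\le\varepsilon_0$. Suppose $|X(0)-1|\le\delta$ and $|V(0)|\le1$. With probability tending to 1 as $\delta\to0$, uniformly in these data, $P(t)$ stays within $2\delta$ of 1 and converges to 1.*

**Proof.** Let the restricted particle accept only points of $(\frac12,\frac32)$, and put $y_t=|P(t)-1|$. After a visit within $r$ of 1, where $r$ is small, $y_t\le2r$ forever. Eq. (6) with $T=n=t$ and $r=t^{-3/4}$ gives

$$Ey_t^2\le\min(4\delta^2,Ct^{-3/2}).$$

Since $f(P(t))$ is nonincreasing, $y_t\to0$ almost surely.

The improvements that would be refused form an interval about 0 of length at most $Cy_t^2$. By (5), the probability of ever refusing one is at most $C\sum_tEy_t^2$. This tends to zero with $\delta$. □

### 3.3. Convergence analysis of standard particle swarm system

Let $f$ be a double well. Let $u_a,u_b$ be the least levels of personal bests near $a$ and near $b$, taken as infinite if there is none. Put $w=\max(u_a,u_b)$. The swarm is *split* if $w\le w_0$.

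For $z\in\{a,b\}$, let $z'$ be the other minimizer, and put $z^*=z'-(z-z')/\omega$. A particle in state $(z',z^*)$ that feels no force lands exactly on $z$, so such states need care. A split state is *regular* if, for all $j,d,z$,

$$|\xi_j|\le1/w,\qquad|\xi_j^d-(z'^d,z^{*d})|\ge\delta_0.\tag{9}$$

The constant $\delta_0$ is chosen small, and then $w_0$ is chosen small. The second condition holds for any particle with sufficiently small velocity.

The main lower bound rests on the following auxiliary theorem.

**Theorem 5.** *From a regular state, the probability $Q(s)$ that the swarm is split at all times $0,\dots,s$ satisfies*

$$Q(s)\ge c\,(1+u_as)^{-\kappa_a}(1+u_bs)^{-\kappa_b}.$$

**Proof.** *(1) A comparison function.* For $0<\kappa<1$, let $\varphi_\kappa(x)=E\exp(-xZ)$, where $Z$ has the Beta$(\kappa,1-\kappa)$ distribution. This is a Kummer function. On $x\ge0$ it is decreasing and comparable to $(1+x)^{-\kappa}$, and $|\varphi_\kappa'|,\varphi_\kappa''\le\varphi_\kappa$. Since $EZ^{n+1}=\frac{n+\kappa}{n+1}EZ^n$, comparing power series gives

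$$(1-\kappa)\int_0^1\varphi_\kappa(xy)\,dy=\varphi_\kappa(x)+\varphi_\kappa'(x).\tag{10}$$

Put

$$\gamma=\frac{1-\max(\kappa_a,\kappa_b)}{8D},\qquad\Psi_z(u,s)=\varphi_{\kappa_z}(\mu_zus)(1-u^\gamma).$$

The function $\Psi_z$ is nonincreasing in both variables. It suffices to prove, by induction on $s$ and for all regular states, that

$$Q(s)\ge\tfrac12\Psi_a(u_a,s)\Psi_b(u_b,s).\tag{11}$$

If $w=0$, the swarm stays split forever. Otherwise, assume by symmetry that $G(0)\in B_b$, so that $u_a=w$. Call the particle attaining $u_a$ particle 1, and the owner of $G(0)$ particle 2.

Keep $w,\varepsilon,B_z,S_z$ fixed at their initial values. Put $\ell=\lceil w^{-1/2}\rceil$, and take $L=\lceil C\log(1/w)\rceil$ with $\lambda^L,2^{-L}\le w^2$. Note that $G$ always remains in $B_a\cup B_b$.

*(2) Hits are rare.* Say that particle $j$ *hits* at time $t$ if, for some $z$, $X_j(t)\in B_z$ while $P_j(t-1)$ or $G(t-1)$ lies in $B_{z'}$. Moving $G$, $P_1$ or $P_2$ to the other ball requires a hit. The basic estimate is

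$$\operatorname{Prob}(j\text{ hits at }t+1\mid\mathcal F_t)\le CwJ_j(t),\qquad J_j(t)=\sum_z\prod_d\frac1{\varepsilon+|\xi_j^d(t)-(z'^d,z^{*d})|}.\tag{12}$$

To see this, suppose that an attractor lies in $B_{z'}$. Fix a coordinate and put $y=\max(|P-X|,|G-X|)$ in it. Then $|X(t)-z'|\le y+\varepsilon$. Landing within $\varepsilon$ of $z$ requires

$$|(1+\omega)(X(t)-z')-\omega(X(t-1)-z^*)|\le(c_1+c_2)y+\varepsilon,$$

and hence $|\xi(t)-(z',z^*)|\le C(y+\varepsilon)$. By (5), such a landing has probability at most $C\varepsilon/(y+\varepsilon)$. Multiplying over the coordinates proves (12).

Now condition on $\mathcal F_{t-1}$. If $|X_j^d(t-1)-z^{*d}|\ge\delta_0$, the corresponding factor of $J_j(t)$ is bounded. Otherwise $X_j^d(t-1)$ is bounded away from both $a^d$ and $b^d$, hence from $G^d(t-1)$. In that case $X_j^d(t)$ has bounded conditional density, and the factor has expectation $O(L)$. Therefore

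$$E[J_j(t)\mid\mathcal F_{t-1}]\le CL^D.$$

The same two cases show that the second condition in (9) fails at time $t$ with conditional probability at most $C\delta_0$, with $C$ independent of $\delta_0$. Choose $\delta_0$ to make this at most $\frac12$.

Put $w_1=CwL^D$. A given particle hits at time $t\ge2$ with probability at most $w_1$, conditionally on $\mathcal F_{t-2}$. For $t=1$, regularity gives the bound $Cw$.

Two specified hits have joint probability at most $w_1^2$, unless they are by one particle at consecutive times. For times at least two apart, this follows by conditioning. For different particles $k,j$ at times $t,t+1$, the first hit and $J_j(t)$ are independent given $\mathcal F_{t-1}$. For different particles at the same time $t$, the hits are independent given $\mathcal F_{t-1}$. Moreover, $J_j(t-1)$ and $J_k(t-1)$ are independent given $\mathcal F_{t-2}$, or bounded if $t=1$.

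*(3) An exceptional event.* Let $\widetilde X$ be a driven particle with the initial state and random numbers of particle 1. Its first attractor is always $P_1(0)$. Its second is $G(t)$ when $G(t)\in B_b$, and $b$ otherwise. It has bounded one-step densities, and equals $X_1$ up to and including the first hit by any particle. A *visit* is a time $n\in[1,\ell]$ with $\widetilde X(n)\in B_a\cup B_b$.

Consider hits during $[1,\ell+L]$, and let $\mathcal B$ be the union of the following six events.

- **Two hits occur that are not by one particle at consecutive times.** This has probability $O(\ell^2w_1^2)$.

- **Particle 1 makes the first hit, at time $t$, and hits again at $t+1$.** Bound $J_1(t)$ by $\sum_z\prod_d(\varepsilon+|\widetilde X^d(t-1)-z^{*d}|)^{-1}$. This is $\mathcal F_{t-1}$-measurable and has mean $O(L^D)$ for $t\ge2$. The first hit has conditional probability $O(w)$. The total probability is $O(w+\ell ww_1)$.

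- **Particle 2 makes the first hit, at some time $t$.** Until then both its attractors lie in $B_b$. For $t\ge2$ the event thus requires $|\xi_2(t-2)-(b,b)|\ge c$, with no hit up to time $t-2$. By Theorem 1, this has probability $O(\varepsilon^2)$ when $t\ge L+2$. The total probability is $O((L+\ell\varepsilon^2)w_1)$.

- **Particle 1 hits after time $\ell$.** This has probability $O(Lw_1)$.

- **A hit is followed by a strictly later visit.** This has probability $O(\ell^2ww_1)$.

- **Condition (9), with the initial $w$, fails at every time in $(\ell,\ell+L]$.** By Theorem 1 and part (2), this has probability $O(Lw^2)+2^{-L}$.

Adding these bounds gives

$$\operatorname{Prob}(\mathcal B)\le CL^{2D+1}\ell w\,(w^{1/2}+\varepsilon^2).\tag{13}$$

Outside $\mathcal B$, particle 2 makes no hit, so $P_2$ stays in $B_b$. For particle 1 there are two possibilities. Either there is no visit and it makes no hit, or there is exactly one visit, which is its only hit and at which $X_1=\widetilde X$. Unless that visit is to $S_b$, the point $P_1$ stays in $B_a$. The swarm then stays split and reaches a regular state at some time in $(\ell,\ell+L]$.

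*(4) The induction.* The probability of $\mathcal B$ or a visit is at most $\frac12$ for small $w_0$. This proves (11) when $s<\ell$.

Let $s\ge\ell$. Write $\varphi=\varphi_{\kappa_a}$, $x=\mu_aw(s-\ell)$ and $\Theta=w^{-1/(4D)}$, and set

$$W_0(y)=\frac{\Psi_a(wy,s-\ell)}{\Psi_a(w,s-\ell)},\qquad W=\min(W_0,\Theta).$$

Apply the induction hypothesis at the first regular time in $(\ell,\ell+L]$. Part (3) and the monotonicity of $\Psi_a,\Psi_b$ give

$$Q(s)\ge\tfrac12\Psi_a(w,s-\ell)\Psi_b(u_b,s)\,I,\qquad I=E\Big[\Big(1+\sum_{n=1}^{\ell}\chi_W(\widetilde X(n))\Big)1_{\mathcal B^c}\Big].\tag{14}$$

The definition of $\Psi_a$ gives

$$\frac{\varphi(xy)}{\varphi(x)}+w^\gamma(1-y^\gamma)\le W_0(y)\le Cy^{-\kappa_a}.$$

Truncation at $\Theta$ lowers the integral of $W_0$ by at most $C\Theta^{-(1-\kappa_a)}\le Cw^{2\gamma}$. Also $\varepsilon^{1/3}\le Cw^{2\gamma}$. Hence (8) and (10) give, for $n\ge L$,

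$$E\chi_W(\widetilde X(n))\ge\mu_aw\frac{\varphi'(x)}{\varphi(x)}+cw^{1+\gamma}-Cw^{1+2\gamma}.$$

The terms with $n<L$ cause an error $O(Lw)$.

If $N$ is the number of visits, then $N\le1+N(N-1)$ and $EN(N-1)\le C(\ell w)^2$. Inserting $1_{\mathcal B^c}$ in (14) therefore costs at most $C\Theta(\operatorname{Prob}(\mathcal B)+(\ell w)^2)$. By (13), both errors are $O(\ell w^{1+2\gamma})$. For small $w_0$, it follows that

$$I\ge1+\ell\mu_aw\frac{\varphi'(x)}{\varphi(x)}+(\ell\mu_aw)^2\ge\frac{\varphi(x+\ell\mu_aw)}{\varphi(x)}=\frac{\Psi_a(w,s)}{\Psi_a(w,s-\ell)}.$$

Together with (14), this proves (11). □

Take $M=2$, with the first particle at rest at $b$. Then $G\equiv b$ and $u_b=0$. In the setting of Theorem 3, this gives $\operatorname{Prob}(\tau>t)\ge ct^{-\kappa_a}$, and hence

$$\operatorname{Prob}(\tau>t)=t^{-\kappa_a+o(1)}.$$

**Theorem 6.** *Let the tuple be admissible, let $f$ be a double well in any dimension, and let $M\ge2$ particles be randomly initialized. Let $T_g$ be the first time at which all personal bests are within $|a-b|/2$ of one another. Put $\theta=\kappa_a+\kappa_b<2$. Then, for all $t\ge1$,*

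$$\operatorname{Prob}(T_g>t)\ge ct^{-\theta},\qquad E\Gamma(t)^2\ge ct^{-\theta}.$$

*If $c_1=c_2$, then $\theta=1$ and $ET_g=\infty$.*

**Proof.** With positive probability, one particle starts near $a$, another starts near $b$, and all velocities are small. Such a state is regular, so Theorem 5 gives the first bound.

In a split state, some particle has its attractors in different wells. By (5), its next position has bounded conditional density, and it is conditionally independent of the other positions. Thus $\Gamma\ge c$ at the next step with conditional probability at least $\frac12$. This gives the second bound.

If $c_1=c_2$, then $\nu(0)=\nu(1)$, and (7) gives $\kappa_a+\kappa_b=1$. □

### 3.4. Convergence analysis of large one-dimensional swarms

The factor $t^{-\kappa_b}$ in Theorem 6 can be removed if the particles near $b$ approach $b$ quickly. The next auxiliary theorem provides this. It is related to Schmitt's runtime bound [11], and the idea that a swarm expands on a slope is due to Schmitt and Wanka [12]. A proof is included because a mean square version is needed for every admissible tuple.

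Let $D=1$. Let the objective $\rho$ be Lipschitz, with $\rho(0)=0$ and $\frac12\le\operatorname{sgn}(x)\rho'(x)\le2$ almost everywhere. Put

$$e=\rho(G),\qquad h=\max_i\max(|X_i-G|,|P_i-G|),\qquad R_i=|\xi_i|+|P_i|,\qquad R^2=\sum_iR_i^2.$$

**Theorem 7.** *There is $N_0$, depending only on the admissible tuple, such that a swarm of $N\ge N_0$ particles with $h(0)>0$ and $h(0)\ge e(0)/2$ satisfies $ER(t)^2\le C\lambda^tR(0)^2$.*

**Proof.** The force on a particle attaining $h$ has conditional density at most $C/h$. Since $2h\ge|X_i-X_j|$ for all $i,j$, it follows that

$$\operatorname{Prob}(h(t+1)\le xh(t)\mid\mathcal F_t)\le C_0x,\qquad E\big[(h(t)/h(t+1))^{1/2}\mid\mathcal F_t\big]\le C_1.\tag{15}$$

Here $C_0,C_1$ do not depend on $N$. In particular, $h$ stays positive almost surely.

*(1) The swarm does not stay too narrow.* Put $A=(e/h)^\alpha$. It is first shown that, for small $\alpha>0$ and large $N$,

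$$EA(n)\le C\lambda^nA(0)+C.\tag{16}$$

Call a state *narrow* if $h<\omega e/4$. Suppose that the initial state is narrow, with $G<0$ by symmetry. While both properties persist, $X_i\le P_i\le G$. The lags $z_i=G-X_i\ge0$ then satisfy

$$h=\max_iz_i,\qquad c_2r_2z_i\le F_i\le(c_1r_1+c_2r_2)z_i.$$

An *exit* occurs when either property first fails. At most one step after an exit, the state is not narrow, so $A\le C$. Indeed, suppose that $G$ becomes positive at time $k$. Its owner has velocity at least $|G(k-1)|$ and feels no force, while $G(k+1)\le G(k)$. Hence $h(k+1)\ge\omega e(k+1)/2$.

Two stages are run, and both are abandoned at an exit.

*Stage one* succeeds at the first time $k\le m$ at which at least $N/(m+1)$ particles have lag at least $\delta h(0)$. Success or exit has probability at least $p_0>0$, with $\delta,p_0$ independent of $N$, as follows.

By (15), $h(1)\ge h(0)/(2C_0)$ with probability at least $\frac12$. Let particle $i$ attain $h(1)$. With a further fixed positive probability, it draws $c_2r_2\ge1-\omega$ at times $1,\dots,m-1$. Suppose there is no exit. Applying (4) to $z_i-z_j=X_j-X_i$ gives, for every $j$ and $1\le k<m$,

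$$z_i(k+1)-2\omega z_i(k)+\omega z_i(k-1)\le C\max_{0\le n\le m}z_j(n).$$

Multiply by $y_k=\omega^{-k/2}\sin(k\pi/m)$ and sum. Since $y_0=y_m=0$ and $y_{k-1}+\omega y_{k+1}=2\sqrt\omega\cos(\pi/m)y_k$, the left side is at least

$$2\big(\sqrt\omega\cos(\pi/m)-\omega\big)\sum_ky_kz_i(k)\ge cz_i(1).$$

Every particle therefore has lag at least $\delta h(0)$ at some time in $[0,m]$. The pigeonhole principle gives success.

*Stage two* follows a success, and aims to reach $h\ge\Lambda h(0)$ for a given $\Lambda>1$. Suppose that $n$ particles have lag at least $y\ge\delta h(0)$. Divide them at the median of the positions they would reach after $m$ steps with zero force. Assume that neither an exit nor $h\ge\Lambda h(0)$ occurs in these steps.

A particle of the upper half that first draws $r_2\ge1-\zeta$ ends at least $(1-\zeta)c_2\Omega_my$ beyond the median. A particle of the lower half whose $2m$ random numbers are all at most $\zeta$ ends at most $C\zeta\Lambda h(0)$ beyond it. Choose $\zeta$ small in terms of $\delta$ and $\Lambda$. With probability tending to 1 as $n\to\infty$, there is one particle of the first kind and there are at least $\zeta^{2m}n/4$ of the second. The latter then have lag at least $\frac12(1+c_2\Omega_m)y$.

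This factor exceeds 1. A number of repetitions independent of $N$ therefore produces $h\ge\Lambda h(0)$ or an exit, with probability tending to 1 as $N\to\infty$.

Let $\sigma\ge1$ be the bounded stopping time at which this procedure ends, including the possible extra step after an exit. Since $e$ is nonincreasing, $A(\sigma)/A(0)\le(h(0)/h(\sigma))^\alpha$. The contributions to its expectation without an exit are bounded in order.

- By (15) and Hölder's inequality, failure of stage one contributes at most $(1-p_0)^{1-2\alpha}C_1^{2\alpha m}$. Choose $\alpha<\frac12$ to make this at most $1-p_0/2$.
- Success of stage two contributes at most $\Lambda^{-\alpha}$. Choose $\Lambda$ to make this at most $p_0/8$.
- By Hölder's inequality again, failure of stage two contributes at most $p_0/8$ for large $N$.

Thus $EA(\sigma)\le(1-p_0/4)A(0)+C$. For a state that is not narrow, the same bound holds with $\sigma=1$.

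Let $K$ bound $\sigma$, and put $\lambda^K=1-p_0/4$. Induction on $n$, using the Markov property at $\sigma$ and using (15) for $n<K$, gives $EA(n)\le C\lambda^nA(0)+C'\sum_{k\le n}\lambda^k$. This proves (16).

*(2) Steering one particle.* The point $Y_i=X_i+\omega V_i/(1-\omega)$ is where particle $i$ would stop under zero force. A force $F$ shifts it by $F/(1-\omega)$.

For every $\zeta>0$ there are $n$ and $p>0$ such that, with conditional probability at least $p$,

$$\big|X_i(t+2n)-Y_i(t)-\vartheta\,(G(t+n)-Y_i(t))\big|\le\zeta R_i(t).\tag{17}$$

Here $\vartheta\in[0,c_2/(1-\omega)]$ may be chosen at time $t+n$. To prove this, set all the particle's random numbers to zero except $r_2(t+n)=\vartheta(1-\omega)/c_2$. The error is then $O(\omega^nR_i(t))$. Both attractors remain bounded by $4R_i(t)$, whatever the other particles do. Sufficiently small perturbations of these random numbers therefore preserve (17).

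*(3) Contraction.* For all sufficiently large $n$,

$$ER(n)^2\le\tfrac14R(0)^2+Ce(0)^2.\tag{18}$$

Put $r=R_i(0)$. Theorem 1 gives $ER_i(t)^2\le Cr^2$ for all $t$. Fix a small $\zeta$, and take $B$ with $C/B^2\le\zeta$. Make $k$ consecutive trials of (17), with $\vartheta=1$ and accuracy $\zeta/B$. A successful trial starting with $R_i\le Br$ gives $|P_i|\le2e(0)+4\zeta r$ from then on.

The probability that more than half the trials start with $R_i>Br$ is at most $2\zeta$. The probability that at least half start with $R_i\le Br$ and all of those fail is at most $(1-p)^{k/2}$. Hence $EP_i(t)^2\le8e(0)^2+C\zeta r^2$ at a sufficiently large fixed time. Applying Theorem 1 from that time and summing over $i$ proves (18).

*(4) Progress.* Put $U=e^2A+R^2$. By (16) and (18), there is $C_2$ such that

$$EU(n)\le\tfrac14U(0)+C_2e(0)^2\tag{19}$$

for all large $n$.

Suppose that $U(0)<4C_2e^2$, where now $e=e(0)$. Then $h(0)\ge ce$ and $R(1)\le Ce$. Let particle $i$ attain $h(0)$. Its force has density at most $C/e$. For a small constant $\delta_1$, with probability at least $\frac12$, the point $Y_i(1)$ is at distance at least $2\delta_1e$ from both solutions of $\rho(x)=e$.

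Apply (17) from time 1. When $\vartheta$ is chosen, either $\rho(G)\le(1-\delta_1/2)e$ already, or $|G-Y_i(1)|\ge\delta_1e$. In the latter case, aim at $(1-\delta_2)G$. This requires $|\vartheta-1|\le2\delta_2/\delta_1$, which is allowed for small $\delta_2$. The target has value at most $(1-\delta_2/4)e$. Taking $\zeta$ small therefore gives $Ee(n)^2\le(1-p_1)e(0)^2$ for all large $n$, with $p_1>0$ fixed.

Put $H=e^2+p_1U/(2C_2)$ and fix a large $n$. If $U(0)<4C_2e(0)^2$, the last bound and (19) give $EH(n)\le\lambda H(0)$. Otherwise (19) gives $EU(n)\le U(0)/2$, and the same conclusion holds because $e$ is nonincreasing.

Iterate this inequality, and use Theorem 1 between multiples of $n$. Since $H(0)\le CR(0)^2$, the theorem follows. □

**Theorem 8.** *Let the tuple be admissible, let $D=1$, and let $M\ge N_0+1$ particles be randomly initialized.*

*(i) On every double well, $E\Gamma(t)^2\ge t^{-\min(\kappa_a,\kappa_b)-o(1)}$.*

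*(ii) On $f(x)=x^2(x-1)^4$, with positive probability, $G(t)\to0$ while one personal best converges to 1. Moreover, $\liminf_{t\to\infty}E\Gamma(t)^2>0$, so the swarm does not converge.*

**Proof.** In (i), label the minimizers so that $\kappa_a\le\kappa_b$, and translate $b$ to 0. In both cases, a constant multiple of $\sqrt f$ agrees near 0 with a function $\rho$ covered by Theorem 7.

With positive probability, particles $1,\dots,M-1$ start with positions and velocities of size at most $\delta$, and two of them lie on opposite sides of 0. Then $h(0)\ge e(0)/2$. Run these particles as a separate swarm on $\rho$. By Theorem 7, Markov's inequality and a union bound, with probability at least $\frac12$,

$$R(t)\le C\delta\lambda^t\quad\text{for all }t.\tag{20}$$

This separate swarm is independent of the random numbers of particle $M$. Drive particle $M$ by its global best. For small $\delta$, the combined process equals the true swarm as long as (20) holds and the personal best of particle $M$ is strictly worse than $G$.

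(i) Fix a small $w$. Start particle $M$ near $a$, at a level in $[w/2,w]$, and take $\delta$ small compared with $w$. Put $L=\lceil C\log(1/w)\rceil$. Given $T$, choose a multiple $t_1$ of $L$, with $L\le t_1\le C\log T+L$, such that (20) implies $u(G(t_1))\le1/T$.

Consider $L$ steps starting with $|\xi_M|\le1/w$. By (5) and Theorem 1, with probability at least $1-CLw$, the particle avoids $\{u\le w\}$ and ends with $|\xi_M|\le1/w$. In the last such stretch, also require the second condition in (9). This reduces the probability for that stretch by at most $\frac12$.

Thus, with probability at least $c_wT^{-Cw}$, the true swarm is regular at time $t_1$ and has $u_b\le1/T$. Here $C$ does not depend on $w$. Theorem 5 and the argument of Theorem 6 give $E\Gamma(T)^2\ge c_wT^{-\kappa_a-Cw}$ for large $T$. Since $w$ is arbitrarily small, (i) follows.

(ii) Start particle $M$ with $\delta'/2\le|X_M(0)-1|\le\delta'$ and $|V_M(0)|\le1$. Take $\delta$ much smaller than $\delta'^2$, so that its initial value is worse than $f(G(0))$. Condition on a trajectory of the separate swarm satisfying (20).

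For small $\delta'$, Theorem 4 shows that $P_M$ stays near 1 and converges to 1 with probability at least $\frac34$. The set $\{f\le f(G(t))\}$ has length at most $C(\delta\lambda^t)^{1/2}$. By (5), the probability that particle $M$ ever lands in it while its previous personal best is near 1 is at most $C\sqrt\delta\le\frac14$.

This proves the first claim. It also shows that, at every time, particle $M$ has separated attractors with probability bounded below. Eq. (5) then gives $\liminf E\Gamma(t)^2>0$, as in Theorem 6. □

## 4. Limits of parameter selection

When $c_1=c_2=c$ and $0<\omega<1$, condition (3) reads

$$1-\omega<c<\frac{12(1-\omega^2)}{7-5\omega}.$$

The additional inequality $\Delta<c_2^2(1+\omega)/6$ of [7] becomes $c>3(1-\omega^2)/(2-\omega)$, which implies $c>1-\omega$. So every tuple recommended there with equal coefficients and positive inertia is admissible. The three widely used tuples quoted in [7] are also admissible: $\{0.729,1.49,1.49\}$, $\{0.6,1.7,1.7\}$ and $\{0.729,2.8\omega,1.3\omega\}$. By Theorem 8(ii), none of these guarantees convergence for all swarm sizes, even on polynomials in one variable.

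For admissible tuples with $c_1=c_2$, the bounds are as follows.

| Objective | Swarm size | Lower bound on $E\Gamma(t)^2$ |
|---|---|---|
| Any double well, any $D$ | $M\ge2$ | constant times $t^{-1}$ |
| $(x^2-1)^2$ | $M>N_0$ | $t^{-1/2-o(1)}$ |
| $x^2(x-1)^2(1+\Lambda x^2)$, $\Lambda\ge0$ | $M>N_0$ | $t^{-1/(1+\sqrt{1+\Lambda})-o(1)}$ |
| $x^2(x-1)^4$ | $M>N_0$ | a positive constant |

The first row includes the six-hump camel benchmark, whose two global minimizers are approximately $\pm(0.0898,-0.7126)$. The expected gathering time on it is therefore infinite.

For unequal coefficients, Eq. (7) shows that $\theta\le1$ exactly when $\nu(0)\le\nu(1)$. Exchanging $c_1$ and $c_2$ exchanges these two numbers. Hence at least one ordering of any admissible pair has infinite expected gathering time on every double well. For the family in the third row, $\min(\kappa_a,\kappa_b)\to0$ as $\Lambda\to\infty$ for every admissible tuple.

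## 5. Conclusions

Second-order stability makes a particle forget its initial state geometrically fast, but this rate does not pass to the swarm. For admissible parameters, a double well allows at best a power law, and minimizers of different flatness can prevent a large swarm from converging. Any repair of the convergence theorem of [7] must therefore impose more than smoothness of the objective and random initialization.

The results require an exact tie between two minima, such as a symmetry produces. They concern the gathering of the swarm rather than the best value found. The constants may be very small, and $N_0$ has not been estimated. The exponent is shown to be exact only when the global best is fixed, and a matching upper bound for the full swarm remains open.

## References

[1] A.-I. Andriciuc, I. Popescu, D.-C. Turturean, Non-Gaussianity of the stagnation law in particle swarm optimization, arXiv:2607.23381. (Studies the stationary law whose density is denoted here by $\nu$.)

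[2] G. Borghi, H. Huang, D. Kim, Long-time stability and convergence of particle swarm optimization, arXiv:2607.24696.

[3] V. Bruned, A. Mas, S. Wlodarczyk, Weak convergence of particle swarm optimization, arXiv:1811.04924.

[4] C.W. Cleghorn, A.P. Engelbrecht, Particle swarm stability: a theoretical extension using the non-stagnate distribution assumption, Swarm Intelligence 12 (2018) 1–22.

[5] M. Clerc, J. Kennedy, The particle swarm: explosion, stability, and convergence in a multidimensional complex space, IEEE Trans. Evol. Comput. 6 (2002) 58–73.

[6] H. Huang, J. Qiu, K. Riedl, On the global convergence of particle swarm optimization methods, arXiv:2201.12460.

[7] M. Jiang, Y.P. Luo, S.Y. Yang, Stochastic convergence analysis and parameter selection of the standard particle swarm optimization algorithm, Inform. Process. Lett. 102 (2007) 8–16.

[8] J. Kennedy, R. Eberhart, Particle swarm optimization, in: Proc. IEEE Int. Conf. on Neural Networks, 1995, pp. 1942–1948.

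[9] P.K. Lehre, C. Witt, Finite first hitting time versus stochastic convergence in particle swarm optimisation, arXiv:1105.5540.

[10] R. Poli, Mean and variance of the sampling distribution of particle swarm optimizers during stagnation, IEEE Trans. Evol. Comput. 13 (2009) 712–721.

[11] B.I. Schmitt, Convergence Analysis for Particle Swarm Optimization, doctoral thesis, FAU University Press, 2015.

[12] M. Schmitt, R. Wanka, Particle swarm optimization almost surely finds local optima, Theoret. Comput. Sci. 561 (2015) 57–72.

[13] I.C. Trelea, The particle swarm optimization algorithm: convergence analysis and parameter selection, Inform. Process. Lett. 85 (2003) 317–325.
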